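\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title[Inconsistency of Coalescent Likelihood Methods]
{Inconsistency of Coalescent Likelihood Methods Under Varying Population Size and Incomplete Taxon Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Likelihood methods for species tree inference usually give each branch one effective population size. We show that they can be statistically inconsistent even when this assumption is exactly true of the complete species tree, because missing species leave changes of population size inside the branches of the sampled tree. Consider a supercritical birth-death tree with extinction or incomplete sampling, population sizes drawn independently from a nondegenerate law, and one sequence per species. With probability tending to one as the tree grows, maximum likelihood and Bayesian estimates miss a positive fraction of the true splits in the limit of many loci. This holds for each fixed locus length and each known time-reversible rate matrix other than the symmetric two-state one, with or without a molecular clock, and for any fixed number of population sizes fitted per branch. With at least two sequences from each of at least three species, the fit with one size per branch can get every nontrivial clade wrong although nearly all gene trees match the species tree. Maximum likelihood is consistent if the number of sizes per branch is unbounded.
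\end{abstract}

\maketitle

\section{Likelihood and the multispecies coalescent}

A species tree records the order in which a group of species diverged. The genes sampled from these species have trees of their own, and incomplete lineage sorting can make those differ from the species tree. The multispecies coalescent \cite{RY03}, combined with a substitution model, describes both layers and assigns a probability to the sequence alignment at a locus. The most direct way to estimate the species tree is then to maximize the likelihood or to compute a posterior distribution. This is the approach of BPP \cite{RY17}, *BEAST and StarBEAST2 \cite{HD10,OBD17}, and SNAPP \cite{Bryant12}. In the usual parameterization, each branch of the tree of sampled species has a length and one effective population size.

Such methods are the standard against which faster ones are judged, and consistency results are available for them when the model is correctly specified \cite{Steel13,WK21}. By contrast, maximum likelihood on a concatenated alignment can converge to the wrong tree \cite{RS15}. So can fully partitioned likelihood and summary methods, when loci have bounded length \cite{RNW19}. These negative results do not apply to methods that use the coalescent likelihood of the sequences.

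Our starting point is an observation of Long and Kubatko \cite{LK17}. They extended the identifiability theory behind SVDQuartets \cite{CK14,CK15} to a coalescent with no molecular clock and a separate population size on each branch. In reducing to four taxa, they noted that this model is not closed under deleting a species. When a leaf is removed, two branches merge into one that carries two \emph{bands} with different population sizes. The bands do no harm to their rank conditions. But every real data set is obtained by deleting species, since extinct lineages are not sequenced. It is therefore natural to ask whether the bands are equally harmless to likelihood.

In this paper, we show that they are not. Our main result, Theorem \ref{thm:typical}, concerns a supercritical birth-death tree with extinction or incomplete sampling. The branches of the complete tree have independent population sizes from any nondegenerate distribution, however narrow, and one sequence is taken from each sampled species. The rate matrix is known and time-reversible, and only the symmetric two-state matrix is excluded. We fix the locus length and fit at most $K$ population sizes on each branch, with or without a clock. For every fixed $K$, with probability tending to one as the tree grows, all the topologies favored by the likelihood in the limit of many loci lack a positive fraction of the true splits. The case $K=1$ is the usual model.

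We also ask how wrong the estimate can be. Theorem \ref{thm:all} treats $K=1$ with at least two sequences per species. On any rooted topology with at least three species, there are parameters for which the likelihood recovers no nontrivial clade at any locus length. For each fixed locus length, the same failure can occur when gene trees match the species tree with probability arbitrarily close to one. To our knowledge, it has not been shown before that missing species or changes of population size can make the coalescent likelihood inconsistent for the topology.

The cause is that a speciation event plays two roles in the model. It separates two populations, and it is also a place where the population size may change. The likelihood can gain by moving a species to a wrong position so that it supplies a change of size. Failure of closure under taxon sampling has been raised before as an objection to the GTR substitution model \cite{Sumner12}. Proving inconsistency by perturbing a degenerate tree is a familiar strategy \cite{Chang96,RNW19}. Our argument also uses the sign-counting method that Bhaskar and Song \cite{BS14} introduced for the size history of a single population.

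In Section \ref{sec:model}, we describe the model and give a four-taxon example. In Section \ref{sec:main}, we prove the two inconsistency theorems and show that removing the bound on the number of bands restores consistency. In Section \ref{sec:conc}, we discuss the consequences and limitations of these results.

\section{The multispecies coalescent with missing species}
\label{sec:model}

\subsection{Coalescent models with bands}

Throughout, $Q$ is a known, irreducible, time-reversible rate matrix on $\kappa\ge2$ states, with stationary distribution $\pi$. We exclude the case $\kappa=2$, $\pi=(\frac12,\frac12)$. Thus GTR and its submodels are covered, as are reversible amino acid models. Time is scaled so that a lineage of length $t$ has transition matrix $e^{tQ}$. We describe a population of size $N$ by its \emph{rate} $c=1/(2N)$, the rate at which a given pair of lineages in it coalesces.

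A \emph{banded species tree} is a rooted binary topology with positive edge lengths and an infinite edge above the root. Each edge is divided into finitely many intervals, its \emph{bands}, and each band has a positive rate. At each locus, a gene tree is drawn from the multispecies coalescent, and $k$ sites evolve independently along it from the root distribution $\pi$. Loci are independent. This gives a strictly positive distribution on the finite set of $k$-site alignments. Except in Section \ref{sec:all}, one sequence is sampled per species. For a set $G$ of leaves, $X_G$ denotes the sequences at those leaves and $P_G$ their marginal distribution under $P$.

Let $\cC_K^*(S)$ be the set of distributions arising from topology $S$ with at most $K$ bands per edge. Let $\cC_K(S)$ be the subset arising from equidistant trees, that is, under a molecular clock. For $K=1$, these are the clockless $p$-coalescent and the $p$-coalescent of \cite{LK17}. As shown there, the clockless model includes branch-specific mutation rates shared by all loci. We write $\cM_K$ for either $\cC_K$ or $\cC^*_K$.

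The marginal distribution on a subset of the species comes from the restricted tree, in which each suppressed vertex becomes a boundary between bands. So a complete tree with one rate per edge gives a banded sampled tree. We say that a rooted topology $S_0$ is a \emph{pendant subtree} of $S$ if its leaves form a clade of $S$ on which $S$ restricts to $S_0$.

\subsection{Fitting a bounded number of bands}

Let $P$ be the true distribution. For a rooted binary topology $S'$, put
$$\Delta(S')=\inf_{R\in\cM_K(S')}\KL(P\|R),$$
where $\KL$ is the Kullback--Leibler divergence. We call $S'$ \emph{optimal} if it minimizes $\Delta$. A maximum likelihood topology is one on which the supremum of the likelihood is greatest. A prior has \emph{full support} if, on every topology, it gives positive mass to every nonempty open set of parameters. The following is standard (see \cite{Berk66}), and no compactness is needed.

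\begin{prop}
\label{prop:optimal}
Almost surely, every maximum likelihood topology is optimal once the number $m$ of loci is large enough. Under a fixed prior with full support, the posterior probability of the set of optimal topologies tends to one almost surely.
\end{prop}

\begin{proof}
For each $\epsilon>0$, all empirical frequencies are eventually within a factor $1\pm\epsilon$ of $P$. Since $-\log R\ge0$, the negative log-likelihood per locus is then within the same factor of $-\sum P\log P+\KL(P\|R)$, for all $R$ at once. For small $\epsilon$, there is therefore an open set of parameters on an optimal topology whose likelihood exceeds that of all parameters on all nonoptimal topologies by a factor exponential in $m$. Both claims follow.
\end{proof}

The mechanism is easiest to see if gene trees are observed together with their branch lengths. For two equidistant species trees, the likelihood ratio for jump processes shows that the divergence between their gene tree distributions is
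\begin{equation}
\label{eq:genekl}
\E\int_0^\infty\sum_{\text{pairs}}\Psi(c,c')\,dt,\qquad \Psi(c,c')=c\log\frac{c}{c'}-c+c'\ \ge 0.
\end{equation}
The sum is over pairs of lineages present at height $t$. The numbers $c$ and $c'$ are the true and fitted rates of the pair, taken to be zero for lineages in different populations. The expectation is under the true tree.

\begin{ex}
\label{ex:four}
Let $S=((a,b),(d,e))$, with the parent of $a,b$ at height $1$, the parent of $d,e$ at height $3.95$, and the root at height $4$. An unsampled species joins the edge above $(a,b)$ at height $2$. The part of that edge above height $2$ has rate $0.1$, and all other rates are $1$. We fit an equidistant tree with one rate per edge to the gene trees.

The lineages $a$ and $b$ remain distinct for an expected time $x_1=1-e^{-1}$ in $[1,2]$ and $x_2=10(e^{-1}-e^{-1.2})$ in $[2,4]$. On the true topology, no fitted height can exceed the true one. If the fitted root is at height $4$, then \eqref{eq:genekl} is at least
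$$\min_{c'}\big[x_1\Psi(1,c')+x_2\Psi(0.1,c')\big]>0.279 .$$
Lowering the root by $y$ costs at least $\min_{c'}[\Psi(1,c')+yc']=\log(1+y)$ in the root population. This exceeds $0.279$ if $y>1$. If $y\le1$, it exceeds the saving, which is at most $ye^{-1}\Psi(0.1,1)<y/4$. So every fit on $S$ has divergence above $0.279$.

Now fit $(((a,b),d),e)$ with heights $1,\,2,\,3.95$ and with rates $1,\,0.02,\,1$ above these three vertices. With $p=e^{-1.195}$, the divergence is at most
$$x_2\Psi(0.1,0.02)+0.02(2+x_2)+0.05\big[2(1+p)+p\,\Psi(0.1,1)\big]<0.248 .$$
The wrong tree fits better, because it uses $d$ in place of the missing species.
\end{ex}

\section{Inconsistency of the coalescent likelihood}
\label{sec:main}

To pass from Example \ref{ex:four} to sequence data on a large tree, we must overcome two difficulties. The likelihood of an alignment does not factor over edges, so a poor fit on one edge might be offset elsewhere. The parameter space is also not compact, so the compensation might use very long edges or extreme rates.

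We handle both with an invariant. Roughly, an edge with $K$ bands allows the position of its upper end to be computed from site patterns, and two sister edges must end at the same place. The resulting equation holds whatever the rest of the tree looks like, and it still holds after conditioning on the sequences there.

\subsection{Site patterns and polynomials}
\label{sec:poly}

Let $f_0=1,f_1,\dots,f_{\kappa-1}$ be a basis of eigenfunctions of $Q$ that is orthonormal with respect to $\pi$. Write $Qf_i=-\lambda_if_i$, so that $\lambda_i>0$ for $i\ge1$, and put $C_{ijl}=\E_\pi[f_if_jf_l]$.

Some $C_{ijl}$ with $i,j,l\ge1$ is nonzero. Otherwise every function of mean zero would have constant square. Applied to the centered indicator of a state $x$, this gives $\pi_x=\frac12$ for all $x$, which we have excluded. Fix such a triple, ordered so that $\lambda_l$ is the smallest of the three eigenvalues, and put
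\begin{equation}
\label{eq:sigma}
\sigma=\lambda_i+\lambda_j-\lambda_l,\qquad\text{so that}\qquad 0<\sigma<2\lambda_{\max}.
\end{equation}

Let $\R[z]=\R[z_1,\dots,z_{\kappa-1}]$, and let $\R[z]_s$ be the polynomials of degree at most $s$. Define a linear map $g\mapsto\hat g$ from functions of the state to $\R[z]_1$ by $\hat f_0=1$ and $\hat f_i=z_i$. One may think of $\hat g$ as the mean of $g$ under a vector of allele frequencies. Put
$$\cQ=-\sum_{i\ge1}\lambda_iz_i\partial_i,\qquad
\cL=\frac12\sum_{i,j\ge1}\big(\widehat{f_if_j}-z_iz_j\big)\partial_i\partial_j .$$
Applied to $\hat g_1\cdots\hat g_s$, the operator $\cQ$ applies $Q$ to one factor at a time. The operator $\cL$ sums, over pairs of factors, the change caused by replacing $\hat g_i\hat g_j$ with $\widehat{g_ig_j}$. Thus $\cQ+c\cL$ describes mutation and coalescence, backward in time, for lineages carrying the functions $g_1,\dots,g_s$. If an edge $e$ has bands of lengths $t_1,\dots,t_q$ and rates $c_1,\dots,c_q$, listed from the bottom, let
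$$T_e=e^{t_q(\cQ+c_q\cL)}\cdots e^{t_1(\cQ+c_1\cL)}.$$
The operator $T_e$ sends each monomial to a positive multiple of itself plus terms of lower degree. On $\R[z]_1$ it equals $e^{t\cQ}$, where $t$ is the length of $e$. Each $e^{t\cQ}$ is a ring automorphism.

Let $v$ be an internal vertex and $F$ a function of the sequences at leaves not below $v$. Replace the subtree below $v$ by $s$ lineages sampled at $v$, with states $Y_1,\dots,Y_s$ at the first site, and set
$$\cE_{v,F}(\hat g_1\cdots\hat g_s)=\E[F\,g_1(Y_1)\cdots g_s(Y_s)].$$
This defines a linear functional on $\R[z]$, because the lineages are exchangeable and a lineage carrying the function $1$ can be deleted. Suppose that $v$ has children $w,w'$ along edges $e,e'$. Assign a function $g_x$ of the first site to each leaf $x$ below $v$. The backward equation on each band gives
\begin{equation}
\label{eq:prune}
\E\Big[F\prod_xg_x(X_x)\Big]=\cE_{v,F}(\Pi_v),\qquad
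\Pi_v=(T_e\Pi_w)(T_{e'}\Pi_{w'}),
\end{equation}
where $\Pi_x=\hat g_x$ at a leaf. It also gives $\cE_{w,F}=\cE_{v,F}T_e$ when $w$ is internal. These identities are the moment duality of the Wright--Fisher diffusion \cite{EK93}, arranged as in the pruning algorithm of \cite{Bryant12}. They remain valid if internal edge lengths, or rates below the root, are zero. We call such trees \emph{degenerate}.

\begin{lemma}
\label{lem:pos}
Let $\cE=\cE_{v,1}$, where $v$ is the root and the edge above it has constant rate $c>0$. Then $\cE(\phi^2)>0$ for every nonzero $\phi\in\R[z]$.
\end{lemma}

\begin{proof}
By de Finetti's theorem, $\cE(\phi)=\E\phi(Z)$ for a random frequency vector $Z$. Let $\omega\in\R[z]$ be the product of the $\kappa$ allele frequencies. The event $\Omega=\{\omega(Z)>0\}$ has positive probability, since $\kappa$ lineages can show all $\kappa$ states.

Suppose $\phi(Z)=0$ almost surely on $\Omega$. Then $\psi=\omega\phi$ vanishes at $Z$ almost surely. By stationarity, $\cE\big((\cQ+c\cL)\psi^2\big)=0$. The terms with a factor $\psi$ drop out, leaving
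$$\E\sum_{i,j\ge1}\big[(\widehat{f_if_j}-z_iz_j)\,\partial_i\psi\,\partial_j\psi\big](Z)=0 .$$
The matrix in this sum is the covariance matrix of $f_1,\dots,f_{\kappa-1}$ under $Z$. It is positive semidefinite, and it is positive definite on $\Omega$. Hence $\nabla\psi=\omega\nabla\phi$ vanishes almost surely on $\Omega$. Repeating the argument, all derivatives of $\phi$ vanish almost surely on $\Omega$, so $\phi=0$.
\end{proof}

\subsection{An invariant for sister edges}
\label{sec:inv}

Fix $K$, $k$, and two rates $0<c_-<c_+$, and put $r=2K+1$. Let $G$ be the disjoint union of three sets $A$, $B$ and $Y=\{y_1,\dots,y_r\}$, each with $r$ leaves. We define a rooted topology $S_0$ on $G$. The sets $A$ and $B$ form caterpillars with roots $w_A$ and $w_B$. Let $a$ and $b$ be the leaves that are children of $w_A$ and $w_B$. Edges $e_A$ and $e_B$ join $w_A$ and $w_B$ to a common parent $v$. The leaves $y_1,\dots,y_r$ are attached one after another above $v$.

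The \emph{reference tree} is the following degenerate equidistant tree on $S_0$.
\begin{itemize}
\item The vertices $w_A,w_B$ have height $1$, and the internal vertices below them have fixed heights in $(0,1)$.
\item The vertex $v$ and all vertices above it have height $K+1$.
\item Each of $e_A,e_B$ has $K$ bands of length $1$. Their rates alternate between $c_+$ and $c_-$, with $c_+$ in the top band.
\item All other rates are $c_+$.
\end{itemize}
Let $P_0$ be its distribution.

Now take any banded tree, possibly degenerate, that has $S_0$ as a pendant subtree. Let $W\ge0$ be a function of the sequences outside $G$ with $\E W=1$. We call the distribution $\widetilde R(x)=\E[W\,\mathbf 1\{X_G=x\}]$ a \emph{tilt} of this tree. Let $\ell_a$ and $d_a$ be the distances from $a$ to $w_A$ and to $v$, and define an operator on $\R[z]_r$ by
$$U_A=e^{-d_a\cQ}\,T_{e_A}\,e^{\ell_a\cQ}.$$
Define $\ell_b$, $d_b$ and $U_B$ in the same way.

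\begin{lemma}
\label{lem:recover}
There are smooth functions on a neighborhood of $P_0$ whose values at every tilt in that neighborhood are $U_A$, $U_B$ and $d_a-d_b$.
\end{lemma}

\begin{proof}
Let $(w,x)$ be one of $(v,a)$, $(v,b)$, $(w_A,a)$, $(w_B,b)$, and let $d$ be the distance from $x$ to $w$. Define a linear map $L=L_{w,x}$ on $\R[z]_r$ by
$$L(\phi)=\big(\cE_{w,WF}(e^{d\cQ}\phi)\big)_F,$$
where $F$ runs over the indicators of first-site patterns on $Y$.

For the reference tree with $W=1$, the map $L$ is injective. Indeed, in that tree $\cE_{v,F}(\phi)=\cE(\phi\psi_F)$, where $\cE$ is the root functional and the polynomials $\psi_F$ span $\R[z]_r$. Lemma \ref{lem:pos} gives injectivity at $v$. Injectivity at $w_A$ and $w_B$ follows because the edge operators are invertible.

We now compute $L$ on $\R[z]_s$ from the tilt by induction on $s$. The vector $L(1)$ is a marginal of the tilt. Suppose $L$ is known on $\R[z]_s$, where $s\le r-1$. The child subtree of $w$ that does not contain $x$ has at least $r-1$ leaves. Fix $s$ of them. For each assignment $\mathbf g$ of functions from $\{f_0,\dots,f_{\kappa-1}\}$ to these leaves, with the function $1$ on all other leaves below $w$, put $\psi_{\mathbf g}=e^{-d\cQ}\Pi_w$. This is a positive multiple of the monomial corresponding to $\mathbf g$ plus terms of lower degree. So the $\psi_{\mathbf g}$ span $\R[z]_s$.

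By \eqref{eq:prune}, $L(\psi_{\mathbf g})$ is a vector of expectations under the tilt. So is $L(\psi_{\mathbf g}\hat f_i)$, which is obtained by also assigning $f_i$ to $x$. We first solve for each $\psi_{\mathbf g}$ from $L(\psi_{\mathbf g})$. The products $\psi_{\mathbf g}\hat f_i$, for $0\le i<\kappa$, are then a known spanning set of $\R[z]_{s+1}$ with known images. From them we solve for $L$ on $\R[z]_{s+1}$.

Each step solves a consistent linear system. Its coefficients have already been computed, and its solution is unique at the reference tree. The normal equations therefore express the solution as a rational function of the distribution, with a denominator that does not vanish near $P_0$. By induction, these functions return the correct values at every tilt in one fixed neighborhood of $P_0$, whatever its parameters. Finally, we solve
$$L_{w_A,a}=L_{v,a}U_A,\qquad L_{w_B,b}=L_{v,b}U_B,\qquad L_{v,a}=L_{v,b}\,e^{(d_a-d_b)\cQ}$$
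in the same way.
\end{proof}

Next we extract numerical information from $U_A$. Suppose that the rates on $e_A$ are positive. For a point of $e_A$, let $u$ be its distance from $a$, and let $h$ be the integral of the rate from $w_A$ up to it. Then $u$ is a continuous, increasing, piecewise affine function of $h\in[0,H]$, where $H$ is the length of $e_A$ in coalescent units. We call $u(h)$ the \emph{profile} of the edge. Its slopes are the reciprocals of the rates, and $u(H)=d_a$. With $\sigma$ as in \eqref{eq:sigma}, put
$$\mathbf m(u)=(H,m_1,\dots,m_{2K}),\qquad m_s=\int_0^He^{-sh-\sigma u(h)}\,dh .$$

\begin{lemma}
\label{lem:moments}
The vector $\mathbf m(u)$ is a smooth function of the entries of $U_A$, given by a formula that depends only on $Q$ and $K$. Adding a band of rate zero at the top of $e_A$ does not change $U_A$.
\end{lemma}

\begin{proof}
The operator $U_A$ is the value at $u=d_a$ of the solution of
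$$U'(u)=c(u)\,e^{-u\cQ}\cL e^{u\cQ}\,U(u),\qquad U(\ell_a)=I,$$
which proves the second claim. On homogeneous polynomials of degree $s$, the part of $\cL$ that preserves degree is the scalar $-\binom s2$. The part that lowers degree by one is $\cL_1=\frac12\sum_{i,j,l\ge1}C_{ijl}z_l\partial_i\partial_j$. So the block of $U_A$ from degree $s$ to degree $s$ is $e^{-\binom s2H}I$, and $s=2$ gives $H$. By variation of constants, the block from degree $s+1$ to degree $s$ is
\begin{equation}
\label{eq:block}
e^{-\binom s2H}\int_0^He^{-sh}\,e^{-u(h)\cQ}\cL_1e^{u(h)\cQ}\,dh .
\end{equation}

The conjugation multiplies $z_l\partial_i\partial_j$ by $e^{-(\lambda_i+\lambda_j-\lambda_l)u}$. Consider the terms of $\cL_1$ with $\lambda_i+\lambda_j-\lambda_l=\sigma$. Together they send $(\sum x_iz_i)^{s+1}$ to
$$\binom{s+1}2\Big(\sum x_iz_i\Big)^{s-1}\sum_{\lambda_i+\lambda_j-\lambda_l=\sigma}C_{ijl}x_ix_jz_l,$$
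which is nonzero for generic $x$. Hence, for each $1\le s\le2K$, some entry of \eqref{eq:block} in the monomial basis is a known nonzero constant times $e^{-\binom s2H}m_s$.
\end{proof}

We will use a form of Descartes' rule of signs (compare \cite[Theorem 4]{BS14}): a bounded measurable function on a bounded interval that has fewer than $q$ sign changes, and is orthogonal to $q$ distinct exponentials, vanishes almost everywhere. To see this, multiply it by a nonzero combination of the exponentials that changes sign at the same points. In our two applications, this combination has the form $e^{-h}\prod_i(e^{-h}-e^{-t_i})$ or $e^{-\sigma u}-Ce^{-\sigma'u}$. We count only strict alternations of sign, so a bound on their number passes to pointwise limits.

A \emph{$K$-profile} is a continuous increasing function $u:[0,H]\to(0,\infty)$ that is affine on each of $K$ consecutive intervals covering $[0,H]$. An edge with fewer than $K$ bands also has a $K$-profile, by subdivision.

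\begin{lemma}
\label{lem:top}
Let $u^0$ be a $K$-profile whose adjacent slopes are distinct. There is a smooth function $\tau$ on a neighborhood of $\mathbf m(u^0)$ such that $\tau(\mathbf m(u))=u(H)$ for every $K$-profile $u$ with $\mathbf m(u)$ in that neighborhood.
\end{lemma}

\begin{proof}
Parameterize $K$-profiles by $u(0)$, the $K$ slopes, and the right endpoints $h_1<\dots<h_K=H$ of the intervals. Then $\mathbf m$ is a smooth map from an open subset of $\R^{2K+1}$ to $\R^{2K+1}$.

Its derivative at $u^0$ is injective. Take a tangent vector in the kernel, and denote derivatives along it by dots. Then $\dot H=0$, and $e^{-\sigma u^0}\dot u$ is orthogonal to $e^{-h},\dots,e^{-2Kh}$. The function $\dot u$ is affine on each of $K$ intervals, so it has at most $2K-1$ sign changes, including those at its jumps. Hence $\dot u=0$, and the derivatives of $u(0)$ and of the slopes vanish. For $i<K$, the jump of $\dot u$ at $h_i$ is $\dot h_i$ times a nonzero difference of slopes. So $\dot h_i=0$ as well. Thus $\mathbf m$ has a smooth local inverse.

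It remains to show that $\mathbf m(u_j)\to\mathbf m(u^0)$ forces the parameters of $u_j$ to converge to those of $u^0$. The lengths of the domains converge. We may therefore rescale each domain to that of $u^0$, which changes the integrals by $o(1)$. The functions $e^{-\sigma u_j}$ are monotone with values in $[0,1]$. By Helly's theorem, every subsequence has a further subsequence with a pointwise limit $g$.

The difference $u_j-u^0$ is continuous with at most $2K-1$ affine pieces, so it has at most $2K-1$ sign changes. The same bound holds for $g-e^{-\sigma u^0}$, which is orthogonal to $e^{-h},\dots,e^{-2Kh}$. Hence $g=e^{-\sigma u^0}$ almost everywhere, and by monotonicity on the whole open interval. Thus $u_j\to u^0$ pointwise there.

A pointwise limit of affine functions is affine. So every neighborhood of each of the $K-1$ corners of $u^0$ eventually contains one of the $K-1$ interior breakpoints of $u_j$. The breakpoints therefore converge, and then so do the affine pieces.
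\end{proof}

We now compare two modifications of the reference tree. For $0<\xi<1$, put $\xi'=(1-c_-/c_+)\xi$.
\begin{itemize}
\item Let $P_\xi$ be obtained by changing the rate to $c_-$ on the top segment of $e_A$ of length $\xi$.
\item Let $P^*_\xi$ be obtained by changing the rate to $0$ on the top segment of $e_A$ of length $\xi'$.
\end{itemize}
Let $S_0^*$ be obtained from $S_0$ by moving $y_1$ so that it is the sister of $A$. Then
\begin{equation}
\label{eq:closure}
P_\xi^*\in\overline{\cC_K(S_0^*)}.
\end{equation}
Indeed, attach $y_1$ to $e_A$ at height $K+1-\xi'$, and let the rate on the new edge above this vertex tend to zero. Lineages that cannot coalesce behave as though they were in separate populations.

\begin{prop}
\label{prop:sep}
There are $\xi\in(0,1)$, $\epsilon>0$ and a neighborhood $\mathcal O$ of $P_\xi$ such that every $P'\in\mathcal O$ satisfies
$$\KL(P'\|P^*_\xi)<\epsilon\qquad\text{and}\qquad\KL(P'\|\widetilde R)\ge2\epsilon$$
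for every tilt $\widetilde R$ of a nondegenerate tree with at most $K$ bands per edge.
\end{prop}

\begin{proof}
In the reference tree, $e_A$ and $e_B$ have the same profile, and its adjacent slopes are distinct. Let $\tau$ be the function given by Lemma \ref{lem:top}. Let $\mathbf m_A$ and $\mathbf m_B$ be the vectors computed from $U_A$ and $U_B$ by Lemma \ref{lem:moments}. By Lemma \ref{lem:recover},
$$\Gamma=\tau(\mathbf m_A)-\tau(\mathbf m_B)-(d_a-d_b)$$
is a smooth function of the distribution near $P_0$. Choose a closed ball about $P_0$ on which it is Lipschitz.

At each $\widetilde R$ in this ball, $\tau(\mathbf m_A)=d_a$ and $\tau(\mathbf m_B)=d_b$, so $\Gamma(\widetilde R)=0$. At $P^*_\xi$, the vector $\mathbf m_A$ is that of a $K$-profile ending at $d_a-\xi'$, so $\Gamma(P^*_\xi)=-\xi'$ for small $\xi$. Since $P^*_\xi\to P_0$, there is $\delta>0$ such that, for all small $\xi$,
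\begin{equation}
\label{eq:far}
\|\widetilde R-P^*_\xi\|_1\ge3\delta\xi
\end{equation}
for every $\widetilde R$, whether or not it lies in the ball.

To compare $P_\xi$ with $P^*_\xi$, apply \eqref{eq:prune} to the reversible chain on the $\kappa^k$ possible sequences. The two computations differ only in one factor of $T_{e_A}$, which is
$$e^{\xi(\cQ+c_-\cL)}\qquad\text{or}\qquad e^{\xi'\cQ}\,e^{(\xi-\xi')(\cQ+c_+\cL)}.$$
Since $c_+(\xi-\xi')=c_-\xi$, both equal $I+\xi(\cQ+c_-\cL)+O(\xi^2)$. Thus $\|P_\xi-P^*_\xi\|_1=O(\xi^2)$. As $P_0$ is strictly positive, it follows that $\KL(P_\xi\|P^*_\xi)=O(\xi^4)$.

Fix $\xi$ so small that \eqref{eq:far} holds, $\|P_\xi-P_\xi^*\|_1<\delta\xi$, and $\KL(P_\xi\|P_\xi^*)<\epsilon:=\delta^2\xi^2$. The last two inequalities persist for $P'$ in a neighborhood $\mathcal O$ of $P_\xi$. Then $\|P'-\widetilde R\|_1\ge2\delta\xi$, and Pinsker's inequality gives $\KL(P'\|\widetilde R)\ge2\epsilon$.
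\end{proof}

For $K=1$, this already gives inconsistency on a nine-species tree from which a single further species is missing, and the two population sizes may be arbitrarily close. One need only give the zero-length edges in the tree of $P_\xi$ small positive lengths.

\subsection{Inconsistency on birth-death trees}

Keep $\xi$, $\epsilon$ and $\mathcal O$ as in Proposition \ref{prop:sep}. Let $(S_0,o)$ be the topology formed by giving $S_0$ a single leaf $o$ as its sister. Write $\bar G$ for the set of all leaves outside $G$, including $o$. A \emph{trap} in the true tree is a pendant subtree of the form $(S_0,o)$, for some naming of its leaves, such that
$$P_G\in\mathcal O\qquad\text{and}\qquad I(X_G;X_{\bar G})<\epsilon,$$
where $I$ denotes mutual information under $P$.

\begin{prop}
\label{prop:trap}
If $(S_0,o)$ is a trap, then it is not a pendant subtree of any optimal topology, for either $\cC_K$ or $\cC^*_K$.
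\end{prop}

\begin{proof}
Suppose that $(S_0,o)$ is a pendant subtree of $S'$. Let $S''$ be the topology whose root has the two subtrees $S'|_{\bar G}$ and $S_0^*$. We show that $\Delta(S'')<\Delta(S')$.

Let $R\in\cM_K(S')$, and put
$$\widetilde R=\sum_xP_{\bar G}(x)\,R(X_G\in\cdot\mid X_{\bar G}=x).$$
This is a tilt, with $W=P_{\bar G}/R_{\bar G}$. The chain rule, the joint convexity of $\KL$, and Proposition \ref{prop:sep} give
\begin{equation}
\label{eq:lower}
\KL(P\|R)\ge\KL(P_{\bar G}\|R_{\bar G})+\KL(P_G\|\widetilde R)\ge\KL(P_{\bar G}\|R_{\bar G})+2\epsilon .
\end{equation}

Deleting $G$ creates extra bands only on the edge leading to $o$. That edge carries one lineage, so its rates are irrelevant, and $R_{\bar G}\in\cM_K(S'|_{\bar G})$. Join a tree for $R_{\bar G}$ to a tree in $\cC_K(S_0^*)$ at a new root, and let both edges below the new root grow without bound. This can be done equidistantly if a clock is imposed. In the limit the two sides are independent and have their original distributions (see Lemma \ref{lem:stem} below). By \eqref{eq:closure}, the strictly positive distribution $R_{\bar G}\otimes P^*_\xi$ therefore lies in the closure of $\cM_K(S'')$. Hence
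\begin{align*}
\Delta(S'')&\le\KL(P\|R_{\bar G}\otimes P^*_\xi)\\
&=\KL(P_{\bar G}\|R_{\bar G})+\KL(P_G\|P^*_\xi)+I(X_G;X_{\bar G}).
\end{align*}
Subtracting this from \eqref{eq:lower} and taking the infimum over $R$ gives
\[
\Delta(S')-\Delta(S'')\ge2\epsilon-\KL(P_G\|P^*_\xi)-I(X_G;X_{\bar G})>0. \qedhere
\]
\end{proof}

The \emph{stem} of a clade is the edge above its most recent common ancestor.

\begin{lemma}
\label{lem:stem}
Let $G$ be a clade of fixed size, and fix a positive lower bound for the rates on its stem. As the length of the stem tends to infinity, $I(X_G;X_{\bar G})$ tends to zero. So does the largest change in $P_G$ that can be caused by altering the tree outside the clade and its stem. Both limits are uniform in all other parameters of the tree.
\end{lemma}

\begin{proof}
The transition matrix for a $k$-site sequence over the upper half of the stem has all its rows bounded below by $(1-\alpha)\pi^{\otimes k}$, where $\alpha\to0$. We may therefore generate such a transition by drawing, with probability $1-\alpha$, a fresh sequence from $\pi^{\otimes k}$.

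Let $E$ be the event that the lineages of $G$ have coalesced to one by the midpoint of the stem, and that this lineage receives a fresh sequence. Then $\Pr(E)\to1$ uniformly. Given $E$, the sequences $X_G$ are independent of $X_{\bar G}$. Neither their conditional law nor $\Pr(E)$ depends on the outside tree, which proves the second claim. For the first, $I(X_G;X_{\bar G})$ is at most the entropy of $\mathbf 1_E$ plus $\Pr(E^c)\,k|G|\log\kappa$.
\end{proof}

Now run a birth-death process for time $t$, starting from one lineage, with speciation rate $\beta$ and extinction rate $\mu$. Give each edge of the complete tree one coalescence rate, drawn independently from a distribution $\nu$ on $(0,\infty)$, and extend the initial edge to the infinite past. Sample each living species independently with probability $\rho$. Let $S_t$ be the banded tree of the sampled species, and let $n_t$ be their number.

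\begin{thm}
\label{thm:typical}
Let $Q$ be as in Section \ref{sec:model}, and fix $K\ge1$ and $k\ge1$. Suppose that $\beta>\mu\ge0$ and $0<\rho\le1$, that $\mu>0$ or $\rho<1$, and that $\nu$ is not a point mass. Take one sequence per sampled species, and fit either $\cC_K$ or $\cC_K^*$.

There is $\gamma>0$, independent of $t$, with the following property. Conditional on survival of the process, with probability tending to one as $t\to\infty$, every optimal topology lacks at least $\gamma n_t$ of the splits of $S_t$.
\end{thm}

\begin{proof}
Choose $c_-<c_+$ in the support of $\nu$, and make the construction of Section \ref{sec:inv}. Consider equidistant trees on $(S_0,o)$ with the following properties. The heights, band boundaries and rates within $S_0$ are close to those defining $P_\xi$, with all edge lengths positive. The stem of $G$ has length between $L$ and $L+1$ and a single rate close to $c_+$. Take $L$ large and the tolerances small. By Lemma \ref{lem:stem} and continuity, such a subtree is a trap in every tree in which it is pendant. Let $t_0$ exceed the heights of all these subtrees.

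A lineage alive at time $t-t_0$ has a probability $p_0>0$, independent of $t$, that its sampled descendants form such a subtree. Indeed, it suffices that speciations on the required lineages occur in prescribed open time intervals and at no other times, and that these lineages survive and are sampled. Each band boundary is supplied by a speciation at which one daughter leaves no sampled descendant. This has positive probability because $\mu>0$ or $\rho<1$. The rates lie in the required neighborhoods of $c_\pm$ with positive probability. Only the rates of edges beginning after time $t-t_0$ are involved, so these events are independent for different lineages.

Let $N_t$ be the number of lineages alive at time $t-t_0$. On the event of survival, which has positive probability, $N_t\to\infty$. By the law of large numbers, with conditional probability tending to one, there are at least $p_0N_t/2$ traps with disjoint leaf sets, and $n_t\le2e^{(\beta-\mu)t_0}N_t$.

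Let $S'$ be optimal. Suppose it displays all the splits given by the edges of some trap, including the edge above it. Then the trap is a pendant subtree of $S'$ unless the root of $S'$ lies inside it. The first alternative is excluded by Proposition \ref{prop:trap}, and the second can occur for at most one of the disjoint traps. So all but one of them contribute a missing split. These splits are distinct once there are at least three traps. The theorem follows with $\gamma=p_0e^{-(\beta-\mu)t_0}/5$.
\end{proof}

Combining this with Proposition \ref{prop:optimal} gives the following corollary.

\begin{cor}
Under the hypotheses of Theorem \ref{thm:typical}, with conditional probability tending to one, the tree $S_t$ is such that the following hold almost surely as the number of loci tends to infinity. Every maximum likelihood topology eventually lacks at least $\gamma n_t$ true splits. Under any fixed prior with full support, the posterior probability of lacking at least $\gamma n_t$ true splits tends to one.
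\end{cor}

\subsection{Inconsistency with several sequences per species}
\label{sec:all}

When several sequences are sampled from a species, the bands on its leaf edge also matter, and the errors can be much larger. A clade is \emph{nontrivial} if it contains at least two species but not all of them. A gene tree \emph{matches} $S$ if the sequences from each species form a clade, and contracting these clades gives the rooted topology $S$.

\begin{thm}
\label{thm:all}
Let $Q$ be as in Section \ref{sec:model}. Let $S$ be any rooted binary topology on $n\ge3$ species, and sample a fixed number of sequences, at least two, from each. Fit either $\cC_1$ or $\cC_1^*$. In each of the following, the true tree can be taken to be an equidistant tree on $2n-1$ species, with one rate per edge, that restricts to $S$ on the sampled species.
\begin{enumerate}
\item There is a true tree such that, for every $k\ge1$, no optimal topology shares a nontrivial clade with $S$.
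\item For every $k\ge1$ and $\zeta>0$, there is a true tree such that gene trees match $S$ with probability at least $1-\zeta$, but no optimal topology shares a nontrivial clade with $S$.
\end{enumerate}
\end{thm}

\begin{proof}
Number the species so that $1$ and $2$ lie on opposite sides of the root of $S$. Fix $c>0$ and $0<s_1=s_2<s_3<\dots<s_n=1$.

The sampled tree has three further parameters $\alpha,\eta>0$ and $C\ge\max(c,\alpha)$. Its internal vertices have heights in $(1,1+\eta]$, and its internal edges have length at least $\eta/n$. These edges and the root edge have rate $C$. For $i<n$, the edge to species $i$ has rate $c$ below height $s_i$ and rate $\alpha$ above it, with an unsampled species attached at the boundary. The edge to species $n$ has rate $c$. Let $P$ be the resulting distribution.

Let $R^*$ be the distribution for the caterpillar $(\cdots((1,2),3)\cdots,n)$ with vertices at heights $s_2,\dots,s_n$. Its rates are $c$ on leaf edges, $\alpha$ on internal edges, and $C$ above the root. As $\alpha,\eta\to0$ and $C\to\infty$, both $P$ and $R^*$ converge to the same strictly positive distribution $P^\circ$. Under $P^\circ$, the lineages of species $i$ coalesce at rate $c$ until height $s_i$, and all remaining lineages merge at height $1$.

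We claim that if $S'$ has a cherry $\{i,j\}\ne\{1,2\}$, then for $k=1$ the distribution $P^\circ$ is not in the closure of $\cC_1^*(S')$. Suppose that a sequence of distributions in this model converges to $P^\circ$. Let $\ell_i,\ell_j$ be the fitted lengths of the two leaf edges, and $c_i$ the fitted rate on the first. Let $a,a'$ be sequences from species $i$, let $b$ be from species $j$, and let $o$ be from a third species. We write $f(a)$ for $f(X_a)$. We have
$$\frac{\E[f_1(a)f_1(o)]}{\E[f_1(b)f_1(o)]}=e^{-\lambda_1(\ell_i-\ell_j)},\qquad
\E[f_1(a)f_1(b)]\le e^{-\lambda_1(\ell_i+\ell_j)},$$
and all three expectations tend to $e^{-2\lambda_1}$. Along a subsequence, $\ell_i$ and $\ell_j$ therefore have a common limit $\ell\in[0,1]$.

Put $V(u)=e^{-c_i\min(u,\ell_i)}$ and $V^\circ(u)=e^{-c\min(u,s_i)}$. Take basis eigenfunctions $f,g,\phi$ with $D=\E_\pi[fg\phi]\ne0$, and put $\theta=\lambda_f+\lambda_g-\lambda_\phi$. Conditioning on whether $a$ and $a'$ coalesce in their leaf edge gives
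\begin{align*}
\E[f(a)g(a')\phi(o)]={}&V(\ell_i)\,e^{-\lambda_g(\ell_i-\ell_j)}\,\E[f(a)g(b)\phi(o)]\\
&+D\,\E[\phi(a)\phi(o)]\int_0^{\ell_i}e^{-\theta u}c_iV(u)\,du .
\end{align*}
In the second term we have expanded $fg$ in the eigenbasis. By reversibility, only its $\phi$ component is correlated with $\phi(o)$. Under $P^\circ$, the three expectations are, in order,
$$De^{-2\lambda_\phi}\Big(1-\theta\int_0^1e^{-\theta u}V^\circ(u)\,du\Big),\qquad De^{-2\lambda_\phi-\theta},\qquad e^{-2\lambda_\phi}.$$
For $\theta>0$, integration by parts now shows that
$$\int_0^1e^{-\theta u}\big(V(u)-V^\circ(u)\big)\,du\to0 .$$

This holds for $\theta=\sigma$. Taking $f=g$ and $\phi=1$, it also holds for $\theta=2\lambda_{\max}$, which differs from $\sigma$ by \eqref{eq:sigma}. The ratio $\min(u,\ell_i)/\min(u,s_i)$ is monotone in $u$, so $V-V^\circ$ changes sign at most once. Helly's theorem and Descartes' rule, used as in Lemma \ref{lem:top}, give
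$$c_i\min(u,\ell_i)\to c\min(u,s_i)\qquad(0<u<1).$$
If $\ell<s_i$, the limit would be constant on $(\ell,s_i)$. If $\ell>s_i$, it would be linear across $s_i$. Hence $\ell=s_i$. The same argument gives $\ell=s_j$. Since $s_i\ne s_j$, the claim is proved.

By the claim, Pinsker's inequality and marginalization to one site, there is $\delta>0$ with the following property. If $\alpha$, $\eta$ and $1/C$ are small enough, then $\Delta(S')\ge\delta$ for all such $S'$ and all $k$. Whenever also $\KL(P\|R^*)<\delta$, every optimal topology has $\{1,2\}$ as its only cherry. All its nontrivial clades then contain both $1$ and $2$, and no nontrivial clade of $S$ does.

For (1), let $M$ be the total number of sequences, and apply \eqref{eq:genekl} to the trees defining $P$ and $R^*$. Below height $1$, a pair from the same species has the same rate in both trees, and any other pair contributes at most $\alpha$ per unit time. Between heights $1$ and $1+\eta$, each pair contributes at most $C$ per unit time. Above that, the rates agree. Passing from gene trees to sequences cannot increase the divergence, so
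$$\KL(P\|R^*)\le\binom M2(\alpha+C\eta)\qquad\text{for every }k.$$
Choose $C$ large, and then $\alpha$ and $\eta$ small.

For (2), first take $c$ so large that, with probability at least $1-\zeta/2$, the sequences of every species coalesce to one lineage below height $s_1$. Then let $\alpha,\eta\to0$ with $C\eta\to\infty$. Every internal edge becomes arbitrarily long in coalescent units, so gene trees eventually match $S$ with probability at least $1-\zeta$. For fixed $k$, both $P$ and $R^*$ tend to $P^\circ$, so $\KL(P\|R^*)\to0$.
\end{proof}

\subsection{Consistency with an unbounded number of bands}

The failures above are not failures of identifiability. Pairwise site patterns are known to determine the topology when population sizes vary \cite{DNR15,ALR19}. We repeat the short argument in the form needed for likelihood.

\begin{prop}
\label{prop:repair}
Suppose that the data come from any banded species tree. Let the number of fitted bands per edge be unrestricted, or let it tend to infinity with the number of loci. Then clockless maximum likelihood almost surely returns the true unrooted topology for all large $m$. If the true and fitted trees are equidistant, maximum likelihood almost surely returns the true rooted topology for all large $m$.
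\end{prop}

\begin{proof}
For an internal vertex $v$, let $s(v)=\E e^{-2\lambda_1t_v}$, where $t_v$ is the time to coalescence of two lineages started at $v$. If leaves $x,y$ are at distance $d(x,y)$ and have most recent common ancestor $v$, then
$$q_{xy}:=\E[f_1(x)f_1(y)]=e^{-\lambda_1d(x,y)}s(v).$$
Suppose $w$ is an internal vertex at distance $\ell>0$ below $v$. Let $p<1$ be the probability that two lineages started at $w$ reach $v$ without coalescing. Then
$$s(w)\ge e^{-2\lambda_1\ell}\big(1-p+p\,s(v)\big)>e^{-2\lambda_1\ell}s(v).$$
It follows that a quartet $ab|cd$, however it is rooted, satisfies
$$q_{ab}q_{cd}>q_{ac}q_{bd}=q_{ad}q_{bc}.$$
In an equidistant tree, a rooted triple $ab|c$ satisfies $q_{ab}>q_{ac}=q_{bc}$.

For each wrong topology, one of the corresponding equalities holds on the closure of its model, with any number of bands, and fails at $P$. Its divergence from $P$ is therefore bounded away from zero. The true topology attains divergence zero once enough bands are allowed. The uniform estimate in the proof of Proposition \ref{prop:optimal} completes the argument.
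\end{proof}

\section{Conclusions}
\label{sec:conc}

Population sizes are often treated as nuisance parameters in species tree inference. We have shown that the way they are modeled can decide the estimated topology, however much data is collected. For the birth-death trees of Theorem \ref{thm:typical}, the assumption of one size per branch is exactly correct before sampling. Even so, every fixed bound on the number of sizes per branch leads to inconsistency on almost all large trees, while removing the bound makes maximum likelihood consistent. SVDQuartets remains valid for generic parameters in the presence of bands \cite{LK17}, and the distance criteria in Proposition \ref{prop:repair} are valid for all parameters. In this respect, the faster methods are more robust than the full likelihood.

These results have several limitations. The number of loci tends to infinity for each fixed tree. The constant $\gamma$ produced by our proof is extremely small, and the traps contain very short edges, so the theorem does not estimate the error rate on real data. The histories in Theorem \ref{thm:all} involve extreme changes of size. Example \ref{ex:four} shows the effect with a tenfold change and an edge of $0.05$ coalescent units, but only for observed gene trees. We have also assumed that $Q$ is known and that the fitted sizes are piecewise constant. Our proofs do not cover an estimated rate matrix, rate variation across sites or loci, likelihoods conditioned on variable sites, or the linear size functions available in *BEAST.

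The proofs suggest a practical check. The wrong tree gains its advantage by placing a speciation near an unmodeled change of size and assigning a very large population to the new ancestral branch. A strongly supported clade with an unusually large estimated ancestral population may therefore deserve a second analysis, with additional bands on the branches just below it.

\end{document}
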